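# The Price of Arresting Spectral Clustering: Finding Planted Partitions with Few Rounds of Linear Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

We study algorithms that examine a planted partition graph through $P$ adaptive rounds of linear sketching. Let the graph have $n$ vertices, with edge probability $p\in[1/2,3/4]$ inside clusters and $q\in(0,1/4]$ between them. For every fixed $P$ and for $c\log n\le k\le n/2$, we show that the number of bits needed to find all clusters of size at least $k$ is
$$n+\frac{qn^2}{k^{2-1/P}}$$
up to polylogarithmic factors. With nearly linear total size, the smallest recoverable clusters therefore have size about $(qn)^{P/(2P-1)}$. The threshold $qn$ of Bshouty and Long is optimal for one round, each further round improves the exponent, and no fixed number of rounds reaches the spectral exponent $1/2$. The lower bound allows unlimited computation, and extends to $P$-pass turnstile algorithms that must handle streams of arbitrary length. The matching algorithm is given $p$, $q$ and $k$, and runs in quasi-polynomial time.

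## 1. Introduction

A large similarity graph can usually be read only a few times, and little can be kept from each reading. This paper asks how small a cluster can be found under those constraints.

Bshouty and Long (2010) gave a nearly linear time algorithm, Subsquare, that finds all planted clusters of size $\Omega(\max\{qn,\log n\})$. They view it as a spectral method arrested after walks of length two. Their lower bound for the term $qn$ takes $p=q$, so it does not apply when the graph carries any signal. With a constant gap between $p$ and $q$, equal clusters of logarithmic size are identifiable (Chen & Xu, 2016). Polynomial-time algorithms can also go below the spectral, or Kesten–Stigum, scale $\sqrt{qn}$ when clusters are numerous and the graph is sparse (Chin et al., 2025; Gösgens & Dreveton, 2025). This leaves open how much is really lost by stopping early.

We answer the question for *adaptive linear sketches*. In each round the algorithm chooses linear measurements of the adjacency matrix, and it pays for the bits in the answers. The model includes degree and edge queries and finite-precision matrix–vector products. At polylogarithmic cost it includes neighbor sampling and minhashing of neighborhoods. In particular, the accesses that Subsquare makes to the graph fit into a constant number of rounds of nearly linear size.

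A heuristic calculation, which we do not use in proofs, suggests the answer. Multiply a random sign vector $P$ times by the centered adjacency matrix. The entries in a cluster of size $k$ share a component of order $k^{P-1/2}$, while the noise has order $(qn)^{P/2}$. These balance at $k=(qn)^{P/(2P-1)}$, which gives
$$qn,\quad (qn)^{2/3},\quad (qn)^{3/5},\quad (qn)^{4/7},\quad\dots$$
For fixed $P$, $1/2\le p\le3/4$ and $0<q\le1/4$, we prove that these are the true thresholds for sketches of nearly linear size, up to polylogarithmic factors. We also determine the tradeoff for larger sketches.

The closest lower bounds for graphs concern detection of one planted set. Rashtchian et al. (2021) proved that planted clique requires $\tilde\Omega(n^2/k^4)$ linear measurements. Garg et al. (2026) proved that planted biclique requires $\tilde\Omega(qn^2/(Pk^4))$ bits of memory in $P$ passes, even without deletions. These bounds fall below $n$ once $k$ exceeds $(qn)^{1/4}$, and their exponents do not depend on the number of rounds. Streaming algorithms for planted partitions were studied by Tsourakakis (2014) and Yun et al. (2014).

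The strategy of bounding an algorithm's progress round by round comes from Price and Woodruff (2013). Simchowitz et al. (2017) used it to show that the power method is essentially optimal among matrix–vector algorithms for a spiked Gaussian matrix. Kacham and Woodruff (2023) proved round lower bounds for general linear measurements of real matrices. These arguments use Gaussian noise, for which orthogonal measurements have independent errors. Random graphs lack this property. Indeed, one exact real measurement can reveal a whole graph.

Our main tool replaces that property. We show that the ability of an adaptive sketch to notice a change in its input is bounded using a single random Fourier character (Lemma 7). The character can be generated *without the answer to the last round*. This supports an induction: if $j-1$ rounds cannot notice a reshuffling of $g$ pairs of vertices between two clusters, then $j$ rounds cannot notice a reshuffling of about $g/k^{1/P}$ pairs. Our use of Hellinger distance follows Bar-Yossef et al. (2004), and Andoni et al. (2015) earlier connected non-adaptive sketches with translation-invariant Hilbert metrics.

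## 2. The Problem and Results

### 2.1. Planted partitions and sketches

The vertex set $V=\{1,\dots,n\}$ is partitioned into clusters of arbitrary sizes. Each pair is independently an edge, with probability $p$ if it lies in a cluster and probability $q$ otherwise. Let $\mathcal E$ be the set of all pairs. We identify the graph with $x\in\{0,1\}^{\mathcal E}$, and a pair $e$ with its unit vector. The neighborhood of $v$ is $N(v)$. An algorithm *finds* a cluster if that cluster is a cell of its output partition.

A *$P$-round sketch of size $S$* works as follows. In round $j$ it chooses a finite abelian group $\Gamma_j$ and a homomorphism $f_j:\mathbb Z^{\mathcal E}\to\Gamma_j$, and it receives $f_j(x)$. Its choices may depend on random bits and earlier answers, subject to $\prod_j|\Gamma_j|\le2^S$. Randomness and computation are free. Bounded integer measurements are included, by reducing modulo a large enough number.

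### 2.2. The Algorithm

The algorithm first labels a small random sample of the vertices. Each later round enlarges the sample by a factor of up to $k^{1/P}$. For sufficiently large constants $c_1,c_2$, set
$$\epsilon=\tfrac1{200},\qquad \ell=\lceil c_1\ln n\rceil,\qquad D=qn/k,\qquad L=\lceil c_2\ell(1+D)\rceil,$$
$$\rho_j=\min\{1,\,2\ell k^{j/P-1}\},\qquad s_j=\lfloor\rho_jk/8\rfloor .$$

> - Give the vertices independent uniform ranks in $[0,1]$. Let $V_j$ consist of those of rank at most $\rho_j$, so that $V_P=V$.
> - **Round 1.** For each $v\in V_1$, obtain its $L$ lowest-ranked neighbors, or all of them if there are fewer. Scan $V_0$ in order of rank. After each vertex, repeat the following while possible:
>   1. Find a set $K$ of $\ell$ scanned, unlabeled vertices with edge density at least $p-\epsilon$.
>   2. Give one new label to all unlabeled $v\in V_1$ with at least $(p+q)\ell/2$ neighbors in $K$.
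> - **Round $j+1$, for $1\le j<P$.** For each label $C$, let $K_C$ be its $s_j$ lowest-ranked vertices. For each unlabeled $v\in V_{j+1}$:
>   1. Use one CountSketch to estimate all the numbers $y_v(C)=|N(v)\cap K_C|-q|K_C\setminus\{v\}|$ to within $s_j/20$.
>   2. Give $v$ the label $C$ if its estimate exceeds $s_j/8$.
> - Output the label classes, with unlabeled vertices as singletons.

*Figure 1. Algorithm Grow.*

### 2.3. Main results

**Theorem 1** *There is a constant $c$ such that the following holds for $P\ge1$, $1/2\le p\le1$, $0\le q\le1/4$ and $c\log n\le k\le n$. Given $p,q,k$, Algorithm Grow can be implemented as a $P$-round sketch of size*
$$P\left(n+qn^2/k^{2-1/P}\right)\log^{O(1)}n .$$
*For every planted partition, with probability at least $1-1/n$, it finds all clusters of size at least $k$.*

Exhaustive search for the sets $K$ takes time $n^{O(\log n)}$. All other steps take polynomial time.

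The lower bound uses the *balanced instance*. This is a uniformly random partition with $\lfloor n/k\rfloor$ clusters of size $k$, the remaining vertices being singletons. A pair is *inner* if it lies in a cluster, and *cross* if it joins two different clusters of size $k$.

**Theorem 2** *There is a constant $c_0$ such that the following holds for $P\ge1$, $2^P\le k\le n/2$, $0<q\le1/4$ and $q<p\le3/4$. Suppose that a $P$-round sketch of size $S$ is run on the balanced instance and outputs a set of pairs. Let $\alpha$ be the expected fraction of inner pairs that it outputs, and $\beta$ the expected fraction of cross pairs. Then*
$$\alpha\le2\beta+c_0^P\,\frac{S\,k^{2-1/P}}{qn^2}.$$

Thus a sketch that is too small cannot even achieve constant recall with a vanishing false positive rate.

**Corollary 3** *Fix $P$. Let $n$ be large, $1/2\le p\le3/4$, $0<q\le1/4$ and $c\log n\le k\le n/2$. The least size of a $P$-round sketch that, for every planted partition, finds all clusters of size at least $k$ with probability $3/4$ is*
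$$\tilde\Theta\left(n+qn^2/k^{2-1/P}\right).$$
*The same expression gives the least memory of a $P$-pass turnstile algorithm for this task, when random bits are free and streams may have arbitrary length (Section 4.4).*

Here $\tilde\Theta$ hides polylogarithmic factors, which occur only in the upper bound. We claim no lower bound for insertion-only streams.

## 3. The analysis

This section proves Theorem 1. "W.h.p." means with failure probability at most $n^{-a}$, where the constant $a$ can be made as large as needed. We may assume $k\ge2\ell$. We may also assume $P\le\lceil\log_2 k\rceil$, since further rounds change $k^{1/P}$ by at most a factor of two.

Chernoff and Hoeffding bounds show that w.h.p. all of the following hold.

1. Clusters of size at least $k$ have at least $\ell$ members in $V_0$. Clusters of size less than $k/4$ have fewer than $0.9\ell$.
2. For every $j$, we have $|V_j|\le2n\rho_j$, and clusters of size at least $k/4$ have at least $s_j$ members in $V_j$.
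3. Every vertex has at most $L-\ell$ neighbors in $V_0$ outside its cluster.
4. Every set of $\ell$ vertices has edge density within $\epsilon$ of its expectation.
5. For every vertex $v$, cluster $C$ and $s\le\min\{\ell,|C|\}$, the number of neighbors of $v$ among the $s$ lowest-ranked members of $C$ is within $\epsilon\ell$ of $ps$ if $v\in C$, and of $qs$ otherwise.

For item 4, the union bound is $2n^\ell\exp(-2\epsilon^2\binom\ell2)$. The other items involve polynomially many events.

**Lemma 4** *Round 1 can be implemented with $(n+nDk^{1/P-1})\log^{O(1)}n$ bits. W.h.p., its label classes are the sets $C\cap V_1$ for a family of clusters that includes all those of size at least $k$ and none of size less than $k/4$.*

**Proof:** For each $v\in V_1$ and $0\le i\le\lceil\log_2n\rceil$, consider the neighbors of $v$ with rank at most $2^{-i}$. Measure their number and their first $8L$ power sums, modulo a prime in $(n,2n]$. By Newton's identities, this determines the set whenever it has at most $8L$ elements.

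If $|N(v)|>8L$, one of these sets has expected size between $2L$ and $4L$, and w.h.p. has size between $L$ and $8L$. So we obtain the required neighbors. The cost is $|V_1|L\log^{O(1)}n$, which is within the stated bound by item 2.

We show by induction that every label class has the form $C\cap V_1$, and that every unlabeled cluster has at most $\ell$ scanned members. Under this invariant, item 3 shows that we know all edges from unlabeled vertices of $V_1$ to scanned vertices. By item 4, the inner loop ends only when each unlabeled cluster has fewer than $\ell$ scanned members. Scanning one more vertex therefore preserves the invariant.

Now suppose that $K$ is selected. By item 4 and $p-q\ge1/4$, at least a $1-8\epsilon$ fraction of its pairs lie within clusters. Hence some cluster $C$ contains at least $(1-8\epsilon)\ell$ of its vertices. Let $K'$ be the scanned part of $C$. It is an initial segment of $C$ in rank order, and both $K\setminus K'$ and $K'\setminus K$ have size at most $8\epsilon\ell$.

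By item 5, $|N(v)\cap K|$ is within $17\epsilon\ell<\ell/8$ of $p\ell$ for $v\in C$, and of $q\ell$ for $v\notin C$. The new class is therefore exactly $C\cap V_1$. Item 1 gives the claim about cluster sizes. ■

**Lemma 5** *Each later round can be implemented with $(n+nDk^{1/P-1})\log^{O(1)}n$ bits. W.h.p., round $j+1$ extends every class from $C\cap V_j$ to $C\cap V_{j+1}$.*

**Proof:** Write $s=s_j\ge\lfloor\ell/4\rfloor$. For *every* cluster $C$ of size at least $k/4$, define $K_C$ as its $s$ lowest-ranked members. By item 2 this agrees with the algorithm on labeled clusters. There are at most $4n/k$ such sets, and they are independent of the edges.

W.h.p., $y_v(C)\ge s/5$ when $v\in C$, and $|y_v(C)|\le s/20$ otherwise. Also, w.h.p.,
$$\sum_{C\not\ni v}y_v(C)^2=O\big((1+sD)\log^2n\big).$$
Indeed, if $sq\ge1$, Bernstein's inequality bounds each term by $O(sq\log^2n)$. If $sq<1$, each $|y_v(C)|$ in the sum is $O(\log n)$, and their total is $O(sD+\log n)$.

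CountSketch (Charikar et al., 2004) takes $O(b\log n)$ signed sums of the coordinates of a vector of dimension at most $n$. W.h.p. it estimates every coordinate to within $b^{-1/2}$ times the Euclidean norm of the vector with its largest coordinate removed. So $b=O((1+D/s)\log^2n)$ gives error at most $s/20$, and the threshold $s/8$ classifies $v$ correctly.

Each signed sum is, up to a known offset, an integer linear form in $x$ with value in $[-n,n]$. The cost follows from $|V_{j+1}|\le n$ and
$$|V_{j+1}|/s_j\le32n\rho_{j+1}/(\rho_jk)\le32nk^{1/P-1}.\qquad ■$$

Since $nDk^{1/P-1}=qn^2/k^{2-1/P}$, the two lemmas prove Theorem 1. The algorithm halts if it would exceed its budget, which w.h.p. does not happen.

## 4. Lower bounds

For distributions on a finite set, let $h^2(\mu,\nu)=\sum_\omega(\sqrt{\mu(\omega)}-\sqrt{\nu(\omega)})^2$. The Hellinger distance $h$ is a metric. Its square is jointly convex, does not increase under a common random map, and is at most the Kullback–Leibler divergence in nats. For any function $\varphi$ with values in $[0,1]$,
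$$\mathbf E_\mu\varphi\le2\,\mathbf E_\nu\varphi+2h^2(\mu,\nu),\tag{1}$$
because $\mu\le2\nu+2(\sqrt\mu-\sqrt\nu)^2$ pointwise.

The inequality in Theorem 2 is linear in $\alpha$ and $\beta$, so we may fix the random bits of the sketch. We let the sketch run on all integer vectors. After any sequence of answers that no graph produces, it continues with trivial groups.

A *transcript* $t$ is a sequence of answers. Let $f_t:\mathbb Z^{\mathcal E}\to\Gamma_t$ be the product of the homomorphisms chosen along $t$. We use three facts.

- Input $x$ has transcript $t$ if and only if $f_t(x)=t$.
- The map $f_t$ does not depend on the last answer in $t$.
- There are at most $2^S$ transcripts, since $\sum_t1/|\Gamma_t|=1$.

### 4.1. A random character

Fix $y\in\mathbb Z^{\mathcal E}$. Let $H'$ and $H''$ be independent, finitely supported random vectors in $\mathbb Z^{\mathcal E}$, and put $H=H'+H''$. Let $\mu_y$ be the law of the transcript on input $y+H$.

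For a fixed $t$, let $\nu'$ and $\nu''$ be the unconditional laws of $f_t(H')$ and $f_t(H'')$, and let $Z$ be their convolution. With $m=t-f_t(y)$, we have $\mu_y(t)=Z(m)$.

**Definition 6** *Run the sketch on $y+H$, and let $t$ be its transcript, so that $m=f_t(H)$. Define a unit vector on $\Gamma_t$ by*
$$\psi(u)=\sqrt{\nu'(u)\,\nu''(m-u)/Z(m)}.$$
*Choose a character $\chi$ of $\Gamma_t$ with probability $|\hat\psi(\chi)|^2$, where the Fourier transform is unitary. The* random character *of the run is $\xi=\chi\circ f_t$.*

To generate $\xi$, it suffices to know $H$, the laws of $H'$ and $H''$, and all answers but the last. One does not need $y$. By Parseval's identity, for every $F\in\mathbb Z^{\mathcal E}$,
$$\mathbf E\big[\,|1-\xi(F)|^2\mid t\,\big]=\sum_u\big(\psi(u)-\psi(u+f_t(F))\big)^2.\tag{2}$$

**Lemma 7** *For every $F\in\mathbb Z^{\mathcal E}$, we have $h^2(\mu_y,\mu_{y+F})\le2\,\mathbf E|1-\xi(F)|^2$.*

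**Proof:** Fix $t$ with $\mu_y(t)>0$. Let $d=f_t(F)$ and $\kappa_t=\sum_u\psi(u)\psi(u+d)\in[0,1]$. Regrouping the four factors and applying Cauchy–Schwarz gives
$$\begin{aligned}
\kappa_t\,\mu_y(t)&=\sum_u\sqrt{\nu'(u)\nu''(m-u-d)}\ \sqrt{\nu'(u+d)\nu''(m-u)}\\
&\le\sqrt{Z(m-d)Z(m+d)}=\sqrt{\mu_{y+F}(t)\,\mu_{y-F}(t)}.
\end{aligned}$$
The inequality of arithmetic and geometric means now yields
$$\sqrt{\mu_y(t)\mu_{y+F}(t)}+\sqrt{\mu_y(t)\mu_{y-F}(t)}\ \ge\ 2\sqrt{\kappa_t}\,\mu_y(t)\ \ge\ 2\kappa_t\,\mu_y(t).$$
Sum over $t$. The second term on the left sums to at most $1$, so the first sums to at least $2\mathbf E\kappa_t-1$. Hence $h^2(\mu_y,\mu_{y+F})\le4(1-\mathbf E\kappa_t)$. By (2), this equals $2\,\mathbf E|1-\xi(F)|^2$. ■

Call $(t,f_t(H'))$ the *extended transcript*. It takes at most $2^{2S}$ values. Let $R$ be its law. For a pair $e$, let $R'_e$ be its law when $H'$ is replaced by $H'+e$, and $R''_e$ its law when $H''$ is replaced by $H''+e$.

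**Lemma 8** *For every pair $e$, we have $\mathbf E|1-\xi(e)|^2\le2h^2(R,R'_e)+2h^2(R,R''_e)$.*

**Proof:** Let $d=f_t(e)$. We have $R(t,u)=\nu'(u)\nu''(m-u)$, so by (2) the left side is at most
$$\sum_{t,u}\left(\sqrt{R(t,u)}-\sqrt{R(t,u+d)}\right)^2.$$
Also $R''_e(t,u)=\nu'(u)\nu''(m-u-d)=R'_e(t,u+d)$. Add and subtract the square root of this common value, and use $(a+b)^2\le2a^2+2b^2$. ■

### 4.2. Splitting the noise

We generate the graph with one layer of noise for each round. Independently of the partition, give each pair $e$ an independent *type* $\tau(e)$.

- With probability $p-q$, its type is *signal*. Such a pair is an edge exactly when it is inner.
- Otherwise its type is uniform among $1',1'',\dots,P',P''$. Such a pair is independently an edge with probability $r=q/(1-p+q)\le1/2$.

This gives the correct edge probabilities. Let $Y$ indicate the inner pairs of signal type. Let $H'_j$ and $H''_j$ indicate the edges of types $j'$ and $j''$, and put $H_j=H'_j+H''_j$. The supports are disjoint, so
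$$x=Y+H_1+\dots+H_P.$$

Let $\Pi_j$ be the first $j$ answers on $x$. Define the *view*
$$W_j=(\tau,H_{j+1},\dots,H_P,\Pi_j),\qquad0\le j\le P.$$

For $j\ge1$, condition on the partition, on $\tau$, and on all $H_i$ with $i\ne j$. Apply Definition 6 to the first $j$ rounds, with
$$H'=H'_j,\qquad H''=H''_j,\qquad y=Y+\sum_{i\ne j}H_i.$$
Call the resulting character $\xi_j$. For a signal pair $e$, let $\theta_j(e)\in(-\pi,\pi]$ be the argument of $\xi_j(e)$. For other pairs let $\theta_j(e)=0$.

The laws of $H'_j$ and $H''_j$ depend only on $\tau$. So the remark after Definition 6 shows that
$$\theta_j\text{ can be generated from }W_{j-1}\text{ and independent randomness.}\tag{3}$$

**Lemma 9** *For a uniformly random cross pair $e$, we have $\mathbf E\,\theta_j(e)^2\le\eta$, where $\eta=720PS/(qn^2)$.*

**Proof:** Fix the partition, and write $\omega=(\tau,(H_i)_{i\ne j})$. For a cross pair $e$, modify $\omega$ by making $e$ a signal pair and removing any noise edge on it. Let $\Delta_e$ be the value of $h^2(R,R'_e)$ after this modification. It depends only on the other pairs, so it is independent of $\tau(e)$.

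Condition on an $\omega$ in which $\tau(e)=j'$. Let $R_0$ and $R_1$ be the laws of the extended transcript given $H'_j(e)=0$ and $H'_j(e)=1$. Because $e$ is a cross pair, these are exactly the two laws that define $\Delta_e$. With $\bar R=(1-r)R_0+rR_1$, the mutual information between $H'_j(e)$ and the extended transcript is
$$(1-r)\,\mathrm{KL}(R_0\|\bar R)+r\,\mathrm{KL}(R_1\|\bar R)\ \ge\ r\big(h^2(R_0,\bar R)+h^2(R_1,\bar R)\big)\ \ge\ r\Delta_e/2.$$

Given $\omega$, the bits $H'_j(e)$ are independent. Their mutual informations therefore sum to at most the entropy of the extended transcript, which is at most $2S$. Average over $\omega$ and use $r\Pr(\tau(e)=j')=q/(2P)$ to get
$$\sum_{e\text{ cross}}\mathbf E\Delta_e\le8PS/q.$$
The same argument applies to $R''_e$, using type $j''$.

When $e$ is a signal pair, the modification changes nothing. Lemma 8 and the inequality $\theta^2\le(\pi^2/4)|1-\exp(\mathrm i\theta)|^2$ for $|\theta|\le\pi$ now give
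$$\sum_{e\text{ cross}}\mathbf E\,\theta_j(e)^2\le\frac{\pi^2}{4}\cdot\frac{32PS}{q}\le\frac{80PS}{q}.$$
There are at least two clusters of size $k$, and together these clusters cover at least $2n/3$ vertices. So there are at least $n^2/9$ cross pairs. ■

### 4.3. The induction on rounds

Choose an ordered pair of distinct clusters of size $k$ uniformly at random. List their members in random orders as $a_1,\dots,a_k$ and $b_1,\dots,b_k$. Choose a uniform $z\in\{+1,-1\}^k$, and name these vertices by
$$v_i^{z_i}=a_i,\qquad v_i^{-z_i}=b_i.$$
The *frame* $\Phi$ consists of the named vertices $v_i^\pm$ and the partition of all other vertices. By symmetry, $z$ is independent of $\Phi$. Together they determine the partition, and changing $z_i$ exchanges the two vertices $v_i^\pm$ between the two clusters.

For $G\subseteq\{1,\dots,k\}$, let $z^G$ be $z$ with its coordinates in $G$ replaced by fresh uniform signs. Put
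$$\Lambda=\lfloor k^{1/P}\rfloor\ge2,\qquad g_j=\Lambda^{P-j},\qquad\gamma=k^2\eta/\Lambda.$$

**Definition 10** *Let $\delta_j$ be the squared Hellinger distance between the laws of $(\Phi,z,W_j)$ and $(\Phi,z^G,W_j)$, where $|G|=g_j$. In both, $W_j$ comes from the graph generated using $z$.*

By symmetry, the choice of $G$ does not matter. Since $W_0$ is independent of $(\Phi,z)$, we have $\delta_0=0$.

**Lemma 11** *For $1\le j\le P$, we have $\delta_j\le2^{13}(\delta_{j-1}+\gamma)$.*

**Proof:** Write $\theta=\theta_j$, $\delta=\delta_{j-1}$ and $I=\{1,\dots,g_j\}$. For $s\ge0$, write $\langle s\rangle=\min\{1,s\}$. This function is increasing, concave and subadditive.

*Step 1: reduction to a quadratic form.* For $i<l$, let
$$w_{il}=\theta(v_i^+v_l^+)+\theta(v_i^-v_l^-)-\theta(v_i^+v_l^-)-\theta(v_i^-v_l^+),$$
and for a sign vector $\zeta$ let
$$Q(\zeta)=\sum_{i\in I,\ l>i}w_{il}\zeta_i\zeta_l.$$
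In the partition given by $(\Phi,\zeta)$, the first two of these four pairs are inner if $\zeta_i\zeta_l=1$, and the last two are inner otherwise. Let $F$ be the change in $Y$ when $z$ is replaced by $z^I$. It follows that
$$\xi_j(F)=\exp\big(\mathrm i\,(Q(z^I)-Q(z))/2\big).$$

The pair $(z,z^I)$ is exchangeable. So the second law in Definition 10 is also obtained by reporting $z$ and generating the graph from $z^I$. Condition on $\Phi,z,z^I,\tau$ and $(H_i)_{i\ne j}$. The two experiments then differ only in the law of $\Pi_j$, which is $\mu_y$ in one and $\mu_{y+F}$ in the other. Convexity and Lemma 7 give
$$\delta_j\le2\,\mathbf E|1-\xi_j(F)|^2\le8\,\mathbf E\langle Q(z)^2\rangle+8\,\mathbf E\langle Q(z^I)^2\rangle.\tag{4}$$

*Step 2: using the previous round.* Let $J$ be an independent uniform subset of $\{1,\dots,k\}\setminus I$ of size $g_{j-1}-g_j$. Each index outside $I$ belongs to $J$ with probability $1/T$, where
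$$1\le T=\frac{k-g_j}{g_{j-1}-g_j}\le\frac{2k}{g_{j-1}}.$$
Let $\mathbb P$, $\mathbb P'$ and $\mathbb Q$ be the laws of $(\Phi,\theta,J,\zeta)$ for $\zeta=z$, $\zeta=z^I$ and $\zeta=z^{I\cup J}$, respectively. Then
$$h^2(\mathbb P,\mathbb Q)\le\delta,\qquad h^2(\mathbb P',\mathbb Q)\le\delta.\tag{5}$$
The first inequality follows from (3) and $|I\cup J|=g_{j-1}$. The second follows by resampling the coordinates in $I$, which takes $\mathbb P$ to $\mathbb P'$ and preserves $\mathbb Q$.

All three laws have the same marginal on $(\Phi,\theta,J)$. Under $\mathbb Q$, the signs in $I\cup J$ are independent and uniform given everything else.

*Step 3: the coefficients are small.* Let $M$ be the sum of $\theta(e)^2$ over the four pairs in each $w_{il}$ with $i\in I$ and $l>i$. It is a function of $(\Phi,\theta)$, and
$$\sum_{i\in I,\ l>i}w_{il}^2\le4M.\tag{6}$$
Let $M_\times$ be the part of $M$ contributed by pairs that are cross under $\zeta$.

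Under $\mathbb P$, these are the pairs $a_ib_l$ and $b_ia_l$. There are at most $2g_jk$ of them. Given the partition, each is a uniform cross pair independent of $\theta$. Lemma 9 gives
$$\mathbf E_{\mathbb P}[TM_\times]\le2Tg_jk\eta\le4\gamma.$$

Under $\mathbb Q$, given $(\Phi,\theta)$, each pair counted in $M$ is cross with probability $1/2$. When $M>0$, concavity gives $\langle TM_\times\rangle\ge(M_\times/M)\langle TM\rangle$. Using (1) and (5), we obtain
$$\lambda:=\mathbf E\langle TM\rangle\le2\,\mathbf E_{\mathbb Q}\langle TM_\times\rangle\le16\gamma+4\delta.\tag{7}$$

*Step 4: the terms cancel.* We estimate $Q$ from the signs in $I\cup J$ alone. Define
$$X_0=\sum_{i<l,\ i,l\in I}w_{il}\zeta_i\zeta_l,\qquad X_l=\zeta_l\sum_{i\in I}w_{il}\zeta_i\quad(g_j<l\le k).$$
Then $Q=X_0+\sum_{l>g_j}X_l$. Let
$$\hat Q=X_0+T\sum_{l\in J}X_l,\qquad U=T\sum_{l>g_j}X_l^2.$$

Under either $\mathbb P$ or $\mathbb P'$, the set $J$ is independent of $(\Phi,\theta,\zeta)$. Given these variables, $\hat Q$ has mean $Q$. Its variance is at most $U$, since sampling without replacement has no more variance than sampling with replacement. By Jensen's inequality, under either law,
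$$\mathbf E\langle Q^2\rangle\le2\,\mathbf E\langle\hat Q^2\rangle+2\,\mathbf E\langle(Q-\hat Q)^2\rangle\le2\,\mathbf E\langle\hat Q^2\rangle+2\,\mathbf E\langle U\rangle.\tag{8}$$

Under $\mathbb Q$, given $(\Phi,\theta,J)$, the monomials in $\hat Q$ are orthonormal. Averaging also over $J$ gives
$$\mathbf E_{\mathbb Q}[\hat Q^2\mid\Phi,\theta]=\sum_{i<l,\ i,l\in I}w_{il}^2+T\sum_{i\in I,\ l>g_j}w_{il}^2,$$
$$\mathbf E_{\mathbb Q}[U\mid\Phi,\theta]=T\sum_{i\in I,\ l>g_j}w_{il}^2.$$
By (6), both are at most $4TM$. So $\mathbf E_{\mathbb Q}\langle\hat Q^2\rangle$ and $\mathbf E_{\mathbb Q}\langle U\rangle$ are at most $4\lambda$. By (1) and (5), the same expectations under $\mathbb P$ or $\mathbb P'$ are at most $8\lambda+2\delta$.

Now (7) and (8) show that, under either law,
$$\mathbf E\langle Q^2\rangle\le32\lambda+8\delta\le512\gamma+136\delta.$$
Substituting in (4) gives $\delta_j\le8192\gamma+2176\delta$. ■

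**Proof of Theorem 2:** By Lemma 11 and $\Lambda\ge k^{1/P}/2$,
$$\delta_P\le2^{14P}\gamma\le1440P\,2^{14P}\,\frac{Sk^{2-1/P}}{qn^2}.$$
Since $g_P=1$, we may take $G=\{1\}$ in Definition 10. Let $\bar z$ be $z$ with its first sign reversed. Reversing the first sign preserves the law of $(\Phi,z^{\{1\}},W_P)$. By the triangle inequality, the laws of $(\Phi,z,W_P)$ and $(\Phi,\bar z,W_P)$ are at squared distance at most $4\delta_P$.

Let $\varphi(\Phi,\zeta,W_P)$ indicate that the sketch outputs the pair $v_1^{\zeta_1}v_2^{\zeta_2}$. For $\zeta=z$ this is the uniform inner pair $a_1a_2$. For $\zeta=\bar z$ it is the uniform cross pair $b_1a_2$. So (1) gives $\alpha\le2\beta+8\delta_P$. ■

### 4.4. Exact recovery and turnstile streams

A *turnstile stream* is any finite sequence of updates $\pm e$. It represents its sum. A $P$-pass algorithm with $s$ bits of memory has finitely many free random bits. Once these are fixed, each pass is a finite automaton with at most $2^s$ states that reads the updates. The final state of each pass determines the initial state of the next, and that of the last pass determines the output. The algorithm must meet its success guarantee for every rule that assigns a stream to each graph.

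The next reduction is essentially due to Li et al. (2014) for one pass and Ai et al. (2016) for several. We prove the version we need.

**Lemma 12** *For every such algorithm, there are a randomized rule assigning streams to graphs and a $P$-round sketch of size $P^2s$ such that, on every graph, the algorithm and the sketch have the same output distribution.*

**Proof:** Streams act on the disjoint union of the state sets, taken over all passes and all values of the random bits. Choose a stream $o$ whose action has the smallest image. Append updates to make its sum zero, and replace it by a power whose action is idempotent. Let $\Sigma$ be its image. By minimality, for every stream $w$, the concatenation $wo$ permutes $\Sigma$.

Let $\mathcal G$ be the set of pairs $(x,\phi)$, where $x$ is the sum of some stream $w$ and $\phi$ is the permutation induced by $wo$. This set is closed under composition and projects onto $\mathbb Z^{\mathcal E}$. It is a group, because any element can be multiplied by another to give one of the form $(0,\phi)$, which has finite order.

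Given $x$, choose $\phi$ uniformly subject to $(x,\phi)\in\mathcal G$, and present a corresponding stream $owo$. In pass $j$, the initial $o$ leads to a state $\sigma_j\in\Sigma$ determined by the random bits and the earlier passes. The pass ends in $\phi(\sigma_j)$.

For a fixed tuple $(\sigma_1,\dots,\sigma_j)$, its stabilizer in $\mathcal G$ has index at most $2^{js}$. So does the projection $\mathcal L_j$ of this stabilizer in $\mathbb Z^{\mathcal E}$. Composing with an element of the stabilizer shows that the joint law of $\phi(\sigma_1),\dots,\phi(\sigma_j)$ depends only on $x$ modulo $\mathcal L_j$.

In round $j$, the sketch asks for $x$ modulo $\mathcal L_j$. It then samples $\phi(\sigma_j)$ from its conditional law given the earlier final states. Its size is at most $\sum_jjs\le P^2s$. ■

**Proof of Corollary 3:** Theorem 1 gives both upper bounds, since each round of a linear sketch can be computed in one pass.

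For the lower bound, run the sketch on the balanced instance and output the pairs that share a cell. Then $\alpha\ge3/4$ and $\beta\le1/4$. Theorem 2 gives
$$S\ge\frac{qn^2}{4c_0^P\,k^{2-1/P}}.$$

Next, the balanced instance has at least $(\lfloor n/k\rfloor!)^{k-1}\ge2^{n/6}$ equally likely partitions. For fixed random bits, the sketch has at most $2^S$ outputs, and each is correct for at most one partition. So $S\ge n/6-1$.

Lemma 12 transfers both bounds to turnstile algorithms, with a loss of a factor $P^2$. ■
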